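# Sharp Separation Thresholds for Counting Clusters with Gaussian Mixture NPMLEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When is the number of atoms of the Gaussian mixture nonparametric maximum likelihood estimator (NPMLE) equal to the number of clusters? Recent work determined how much the fitted kernel must be widened when the data form one Gaussian cluster. We treat $k$ clusters of unknown shape, each sub-Gaussian with variance proxy $\tau^2$. In this summary the weights are equal and $k$ is large.

If the squared distances between the means are at least $(16\log k+1)\tau^2$, then in every dimension $d$ the population NPMLE with kernel variance $2\tau^2$ is unique and has exactly $k$ atoms, one near each mean. The same holds with high probability for $n$ observations when $k=n^{o(1)}$ and $d\le 0.74\log n$. The constant $16$ is optimal: just below it, no wider kernel recovers spherical Gaussian clusters placed on a regular simplex. When $k\to\infty$ and $\log k=o(\min\{d,\log n\})$, we find the worst-case threshold for the sample NPMLE in every dimension. It is asymptotic to $2\tau^2d\log k/\log n$ when $d\gg\log n$. For a fixed spherical Gaussian mixture with the separation above and $d\geq2$, the vanishing inflation that suffices for one cluster also suffices for $k$. Finally, the number of sub-Gaussian clusters becomes identifiable at squared separation $(8+o(1))\tau^2\log k$. At the population level, the NPMLE is therefore within a factor $\sqrt2$ in distance of every possible method.

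## 1 Introduction

The Gaussian mixture NPMLE solves a convex problem, is not told how many components to use, and returns finitely many on any sample. It is tempting to read that number as the number of clusters. There are two difficulties. Even a single Gaussian sample produces spurious atoms. Moreover, clusters are rarely Gaussian, and likelihood methods spend extra components on their shape [CCB21].

The paper [Rad26] showed that a wider fitted kernel removes the first difficulty for one spherical Gaussian cluster, and located the required inflation in every dimension $d\ge2$. We ask whether inflation removes both difficulties for any number of clusters. It does once the means are separated, and we determine the worst-case separation with its sharp constant.

Let $\phi^\sigma_t$ be the $\mathcal N(t,\sigma^2I_d)$ density. For a probability measure $P$ on $\mathbb R^d$ with finite second moment, a *$\sigma$-NPMLE of $P$* is a maximizer of

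$$\ell(G)=\int\log f_G\,dP,\qquad f_G=\int\phi_t^\sigma\,dG(t),\tag{1.1}$$

over all probability measures $G$ on $\mathbb R^d$. The usual estimator is the $\sigma$-NPMLE of the empirical measure $\mathbb P_n$ of $n$ independent observations.

A law with mean $\mu$ is *$\tau$-sub-Gaussian* if $\mathbb Ee^{u\cdot(X-\mu)}\le e^{\tau^2|u|^2/2}$ for all $u$. We call

$$P=\sum_{j=1}^kw_jP_j,\qquad w=\min_jw_j>0,\tag{1.2}$$

a *$(\tau,\Delta)$-mixture* if each $P_j$ is $\tau$-sub-Gaussian and the means $\mu_j$ are at pairwise distance at least $\Delta$. The clusters may have different shapes, may be discrete, and may overlap. A measure $G$ *recovers* the mixture *to accuracy $r$* if it consists of exactly $k$ atoms $t_1,\dots,t_k$ with $|t_j-\mu_j|\le r$.

### 1.1 Main results

Fix $\delta\in(0,1)$. The positive results use a number $A$ satisfying

$$A\ge\max\{\log(1/w)+\delta,\ A_0\},\tag{1.3}$$

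where $A_0$ is a sufficiently large constant depending only on $\delta$. For equal weights and large $k$, one can take $A=\log k+\delta$. The first theorem is deterministic and does not involve the dimension.

**Theorem 1.1.** *Let $P$ be a $(\tau,\Delta)$-mixture and let $A$ satisfy (1.3). Suppose that $\sigma^2\ge(1+\delta)\tau^2$ and*

$$\Delta^2\ge\frac{4\sigma^4}{\sigma^2-\tau^2}\,A.\tag{1.4}$$

*Then the $\sigma$-NPMLE of $P$ is unique and equals $\sum_{j=1}^k\pi_j\delta_{t_j}$, where*

$$|t_j-\mu_j|\le\sigma e^{-A/8},\qquad|\pi_j/w_j-1|\le e^{-A/8}.$$

The right side of (1.4) is smallest when the variance is doubled, $\sigma^2=2\tau^2$. The condition then reads $\Delta^2\ge16\tau^2A$. For this kernel and equal weights, the theorem becomes false if $\log k+\delta$ is replaced by $\log k-\delta$; see Remark 6.1.

For a finite sample, the kernel must also be wide enough to absorb the radial extremes. Define $\gamma_n$ by

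$$I_d(\gamma_n\log n)=\log n,\qquad I_d(y)=y-\frac d2-\frac d2\log\frac{2y}d\quad(y\ge d/2).\tag{1.5}$$

This is the first-order form of the Gamma-quantile threshold of [Rad26]. Always $\gamma_n\ge1$. Also $\gamma_n\to1$ when $d=o(\log n)$, and $\gamma_n\sim d/(2\log n)$ when $d\gg\log n$. In the next theorem, everything except $\delta$ may depend on $n$.

**Theorem 1.2.**

1. *Sample from a $(\tau,\Delta)$-mixture in any dimension, and let $A=o(\log n)$ satisfy (1.3). With probability tending to one, simultaneously for all $\sigma$ satisfying (1.4) and $\sigma^2\ge(1+\delta)\gamma_n\tau^2$, the $\sigma$-NPMLE of $\mathbb P_n$ is unique and recovers the mixture to accuracy $2\sigma e^{-A/8}$.*

2. *Suppose $k\to\infty$, $\log k=o(\min\{d,\log n\})$, and $\Delta^2\asymp\gamma_n\tau^2\log k$. There are $\eta>0$ and equal-weight $(\tau,\Delta)$-mixtures of $k$ possibly degenerate Gaussians with the following property. With probability tending to one, simultaneously for all $\sigma$ such that*
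$$\sigma^2\le(1-\delta)\gamma_n\tau^2\qquad\text{or}\qquad(\sigma^2-\tau^2)\Delta^2\le4(1-\delta)\sigma^4\log k,\tag{1.6}$$
*every $\sigma$-NPMLE of $\mathbb P_n$ has a support point at distance more than $\eta\Delta$ from all the means.*

Optimizing the kernel gives one threshold for all dimension regimes. Put

$$\Theta(\gamma)=\begin{cases}16,&1\le\gamma\le2,\\ 4\gamma^2/(\gamma-1),&\gamma\ge2,\end{cases}\qquad\Delta_c^2=\Theta(\gamma_n)\,\tau^2\log k.$$

**Corollary 1.3.** *Suppose $k\to\infty$ and $\log k=o(\min\{d,\log n\})$, and consider equal weights. If $\Delta^2\ge(1+\delta)\Delta_c^2$, then the NPMLE with $\sigma^2=\tau^2\max\{2,(1+\delta/2)\gamma_n\}$ recovers any given sequence of $(\tau,\Delta)$-mixtures to accuracy $o(\Delta)$, with probability tending to one. If $\Delta^2=(1-\delta)\Delta_c^2$, there are $(\tau,\Delta)$-mixtures for which no choice of $\sigma$, even a data-dependent one, does so.*

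Let $c_*=0.746\ldots$ be the root in $(0,4)$ of $c\{1+\log(4/c)\}=2$. Then $\Delta_c^2=16\tau^2\log k$ precisely when $d\le c_*\log n$. When $d\gg\log n$, one has $\Delta_c^2\sim2\tau^2d\log k/\log n$.

Condition (1.4) deteriorates as $\sigma\downarrow\tau$. This does not happen for spherical Gaussian clusters, where every inflation factor in $(1,2]$ has the same threshold.

**Theorem 1.4.** *Let $P_j=\mathcal N(\mu_j,\tau^2I_d)$, and write $\varepsilon=1-\tau^2/\sigma^2$.*

1. *Suppose $A$ satisfies (1.3) and $\Delta^2\ge16\tau^2A$. For every $\sigma^2\in(\tau^2,2\tau^2]$, the $\sigma$-NPMLE of $P$ is unique and recovers the mixture to accuracy $\varepsilon\sigma e^{-A/8}$.*

2. *Fix such a mixture, with $d\ge2$. The same conclusion holds for $\mathbb P_n$ with probability tending to one if $\varepsilon=\varepsilon_n\to0$ and*
$$s_n:=\varepsilon_n\log n-(d/2-1)\log\log n\longrightarrow\infty.\tag{1.7}$$

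3. *There is $\eta=\eta(\delta)>0$ such that the following holds for all large $k$. Let the weights be equal, and let the means form a regular simplex in $\mathbb R^{k-1}$ with squared side $\Delta^2=(16-\delta)\tau^2\log k$. For no $\sigma\ne\tau$ does a $\sigma$-NPMLE of $P$ recover the mixture to accuracy $\eta\Delta$. For each fixed $\sigma\neq\tau$, the same failure occurs for $\mathbb P_n$ with probability tending to one.*

Condition (1.7) is the threshold found in [Rad26] for $k=1$. Part 3 shows that in several dimensions, variance inflation is not a universally consistent way to count Gaussian components.

The last theorem compares the NPMLE with all other methods.

**Theorem 1.5.** *There is $C=C(\delta)$ with the following property. Suppose one distribution has two representations as a $(\tau,\Delta)$-mixture, all weights in both are at least $w$, and*

$$\Delta^2\ge\tau^2\max\{(8+\delta)\log(1/w),\ C\}.$$

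*Then the representations have the same number of clusters, and their means can be matched within distance $C\tau$.*

*Conversely, for each $k\ge3$, some distribution is an equal-weight mixture of $k$ $\tau$-sub-Gaussian clusters with squared separation $\{16-O(1/k)\}\tau^2\log k$, and also an equal-weight mixture of $k+1$ such clusters with squared separation $\{8-O(1/k)\}\tau^2\log k$.*

Thus $8$ is the sharp constant for identifiability. The example also explains the constant $16$: at this separation, the tails of $k$ clusters can assemble into a further cluster of the same weight and width.

Our lower bounds are worst-case statements, and choosing $\sigma$ requires knowledge of the scale $\tau$. We do not study running time, and we do not derive a limit law inside the critical window when $k>1$.

### 1.2 Ideas of the proof

By the one-atom criterion used in [Rad26], a single atom is optimal exactly when $P$ is $\sigma$-sub-Gaussian. The same identity holds at every atom of a general NPMLE, with $P$ weighted by the responsibility of that atom. The estimator therefore splits the data into $\sigma$-sub-Gaussian pieces, and it gains nothing by subdividing a cluster that is already narrower than its kernel.

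We construct a fixed point of the EM map near the true parameters and show that it satisfies the global optimality condition. Each cluster contributes at most a Gaussian bump, of height about one, to the directional derivative of the likelihood. An extra atom can appear only where these bumps add up to one. The worst location is the center of a regular simplex, which is at squared distance about $\Delta^2/2$ from all $k$ means. This gives (1.4), and we call the resulting atom a *ghost*. For spherical clusters, Jensen's inequality bounds the field at small inflation by a power of the bump sum at doubled variance.

For finite samples, we apply the deterministic argument to the empirical clusters. A tensor expansion controls their moment generating functions at small tilts, and order statistics control them at large tilts. Neither estimate uses a spatial net, so one proof covers all dimensions.

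### 1.3 Related literature

The NPMLE and its geometry are due to Kiefer–Wolfowitz and Lindsay [KW56, Lin83]. Polyanskiy–Wu bounded its support size on the line [PW20], and Wang proved almost-sure uniqueness in all dimensions [Wan26]. With means restricted to a cube, Han–Shen–Wu showed that a fixed, correctly specified finite mixture yields $O_{\mathbb P}(1)$ atoms [HSW26]. These results do not identify the number of clusters.

The closest work is [Rad26], which obtains Poisson limits for one Gaussian cluster. We take from it variance inflation, the bump representation, the radial obstruction, and the link between simplices and the mean-field Potts model [EW90]. Serov–Balanov–Bendory study variance misspecification with a prescribed number of components, including collapse for simplex configurations [SBB26].

Problem (1.1) is also the rate-distortion problem behind deterministic annealing [Ros94]. With atoms restricted to the data, it is the convex clustering method of [LG07]. Plateaus of the annealing path have been proposed as estimates of the number of clusters [SBS19], and Theorem 1.2 establishes such a plateau for the global optimum. Other convex clustering programs have guarantees for separated balls [NW15] and for the central parts of Gaussian clusters [JVZ20]. A penalized convex program recovers the support when the component density is known [DGMM21]. Building a candidate and verifying a dual certificate is the standard strategy in that literature [DP15]. The word "ghost" comes from the extra modes of Gaussian sums on a simplex [EFR13].

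The order $\sqrt{\log k}$ is familiar from learning mixtures [RV17, DKS18]. The bound on the mean of a subpopulation in Section 6 is the resilience estimate of [SCV18]. Non-identifiability for clusters of unknown shape is discussed in [ADXR20, DKLP23], but we have not seen the sharp constant of Theorem 1.5 before. For exactly Gaussian components of known variance, other methods estimate the order at arbitrarily small separation [GN26].

## 2 Likelihood Geometry and the Simplex Bound

The recovery theorems share two deterministic ingredients. The first reduces recovery to estimates near and away from the candidate atoms. The second bounds a sum of separated bumps.

### 2.1 Notation and a recovery criterion

We write $\phi_t=\phi_t^\sigma$, and $\mathbb E_j$ for expectation under $P_j$. The problem is scale equivariant, so we may normalize either $\sigma$ or $\tau$. Define

$$D_G(t)=\int\frac{\phi_t}{f_G}\,dP.$$

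We use the following classical criterion [Lin83].

**Lemma 2.1.** *$G$ is an NPMLE if and only if $D_G\le1$ everywhere. In that case every NPMLE $G'$ is concentrated on $\{D_G=1\}$, and $f_{G'}=f_G$ holds $P$-almost surely.*

*Proof.* By monotone convergence, the right derivative of $\ell((1-s)G+s\delta_t)$ at zero is $D_G(t)-1$. Conversely, $\log y\le y-1$ gives $\ell(G')-\ell(G)\le\int(D_G-1)\,dG'$, with equality only if $f_{G'}=f_G$ almost surely. □

Take $\sigma=1$, and assume that $P$ has all exponential moments. For $G=\sum_j\pi_j\delta_{t_j}$, let $r_j=\pi_j\phi_{t_j}/f_G$ be the responsibilities. Then

$$H_j(u):=e^{|u|^2/2}D_G(t_j+u)=\int e^{u\cdot(x-t_j)}\frac{r_j(x)}{\pi_j}\,dP(x).\tag{2.1}$$

Given reference weights $w_j$ and points $\mu_j$ more than distance two apart, let $\mathcal B_\eta$ be the set of such $G$ with $|t_j-\mu_j|\le\eta$ and $|\pi_j/w_j-1|\le\eta$. Its parameter set is compact and convex.

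**Lemma 2.2.** *Let $0<\varepsilon\le1$ and $0<\eta\le\varepsilon/40$. Let $M_j$ be moment generating functions of centered laws, with $M_j(u)\le e^{(1-\varepsilon)|u|^2/2}$ for $|u|\le1$. Suppose that the following hold for every $G\in\mathcal B_\eta$ and every $j$.*

*(a) On the unit ball, the value, gradient and Hessian of*
$$\mathcal R_j(u)=H_j(u)-\frac{w_j}{\pi_j}e^{u\cdot(\mu_j-t_j)}M_j(u)$$
*have norm at most $\eta/4$, the Hessian in operator norm.*

*(b) $D_G(t)<1$ whenever $\min_l|t-t_l|\ge1$.*

*(c) $P\{r_j>1/2\}>0$.*

*Then $P$ has a unique NPMLE, and it belongs to $\mathcal B_\eta$.*

*Proof.* The EM map $\pi_j'=\int r_j\,dP$, $t_j'=\int xr_j\,dP/\pi_j'$ is continuous. Evaluating (2.1) and its gradient at zero gives

$$\pi_j'=w_j+\pi_j\mathcal R_j(0),\qquad\frac{\pi_j'}{\pi_j}(t_j'-\mu_j)=\nabla\mathcal R_j(0)-\mathcal R_j(0)(\mu_j-t_j).$$

By (a), the map preserves $\mathcal B_\eta$. Brouwer's theorem supplies a fixed point $G$, at which $H_j(0)=1$ and $\nabla H_j(0)=0$.

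Let $0<|u|\le1$ and $a=u\cdot(\mu_j-t_j)$. Subtracting the first-order Taylor polynomial from each term of $H_j$ gives

$$H_j(u)-1\le\frac{w_j}{\pi_j}\Big[e^a\{M_j(u)-1\}+e^a-1-a\Big]+\frac\eta8|u|^2.$$

Here $|a|\le\eta|u|$ and $0\le M_j(u)-1\le|u|^2$. Hence $H_j(u)\le e^{(1-\varepsilon)|u|^2/2}+4\eta|u|^2$, and

$$D_G(t_j+u)\le e^{-\varepsilon|u|^2/2}+4\eta|u|^2\le1-\frac\varepsilon4|u|^2+\frac\varepsilon{10}|u|^2<1.$$

Together with (b), this shows that $D_G\le1$, with equality only at the $t_j$. Thus $G$ is an NPMLE.

By Lemma 2.1, any other NPMLE has the form $\sum_j(1+c_j)\pi_j\delta_{t_j}$, with $\sum_jc_jr_j=0$ almost surely. Choose $j$ maximizing $|c_j|$. Then $|c_j|r_j\le|c_j|(1-r_j)$ almost surely, and (c) forces $c_j=0$. □

Suppose that $P=\sum_jw_jP_j$, and that $\mu_j$ and $M_j$ are the mean and centered moment generating function of $P_j$. Then

$$\mathcal R_j(u)=\int e^{u\cdot(x-t_j)}\,d\nu_j,\qquad\nu_j=\frac{r_jP-w_jP_j}{\pi_j}.$$

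Since $|y|^m\le e^y+e^{-y}$ for $m=0,1,2$, condition (a) follows from

$$\sup_{|u|\le2}\int e^{u\cdot(x-t_j)}\,d|\nu_j|\le\frac\eta8.\tag{2.2}$$

### 2.2 Sums of separated bumps

The next lemma produces the sharp constant. Its profile is Gaussian only up to radius $\Delta$, because empirical clusters have heavier tails beyond that scale.

**Lemma 2.3.** *Fix $\delta,\varepsilon_0>0$. Let $\varepsilon\in[\varepsilon_0,1]$, $\Delta^2=4A/\varepsilon$, $k\le e^{A-\delta}$, and*

$$\Psi(\rho)=\exp\Big\{-\frac\varepsilon2\rho\min(\rho,\Delta)+\frac{1+\rho}A\Big\}.$$

*There is $c=c(\delta,\varepsilon_0)>0$ such that the following holds for all large $A$. If $t_1,\dots,t_k$ have pairwise distances at least $\Delta-1/A$ and $\min_l|t-t_l|\ge1$, then*

$$\sum_l\Psi(|t-t_l|)\le1-c.$$

*Proof.* Here $o(1)$ refers to $A\to\infty$. We have $\Delta\asymp\sqrt A$, and $\Psi$ decreases on $[1,\infty)$ for large $A$. Order the points so that $\rho_l=|t-t_l|$ increases.

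If $\rho_1\le\Delta/4$, the other distances are at least $3\Delta/4-1/A$. The sum is then at most

$$\Psi(1)+ke^{-9A/8+o(1)}\le e^{-\varepsilon_0/2}+o(1).$$

If $\rho_1>\Delta/4$, the terms with index at most $A^2$ contribute at most $A^2e^{-A/8+o(1)}=o(1)$. For $m>A^2$,

$$\rho_m^2\ge\frac1m\sum_{l\le m}|t-t_l|^2\ge\frac1{m^2}\sum_{i<l\le m}|t_i-t_l|^2\ge\frac{m-1}{2m}\Big(\Delta-\frac1A\Big)^2\geq\frac{\Delta^2}2-o(1).$$

These terms contribute at most $ke^{-A+o(1)}\le e^{-\delta+o(1)}$. □

## 3 Recovery of Sub-Gaussian Clusters

This section proves Theorem 1.1 and the first part of Theorem 1.2. We establish recovery under a weakened form of sub-Gaussianity, and then show that empirical clusters satisfy it.

### 3.1 Deterministic recovery

**Proposition 3.1.** *Fix $\delta,\varepsilon_0>0$, and let $A$ be large in terms of them. Let $\sigma=1$, $\varepsilon\in[\varepsilon_0,1]$ and $\Delta^2=4A/\varepsilon$. Suppose that $P=\sum_{j\le k}w_jP_j$ has $k\le e^{A-\delta}$, weights at least $e^{-3A/2}$, and means at pairwise distance at least $\Delta$. Suppose also that*

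$$\mathbb E_je^{u\cdot(X-\mu_j)-|u|^2/2}\le\exp\Big\{-\frac\varepsilon2|u|\min(|u|,\Delta)\Big\}\qquad\text{for all }u,j.\tag{3.1}$$

*Then $P$ has a unique NPMLE, which belongs to $\mathcal B_\eta$ with $\eta=e^{-A/8}$.*

*Proof.* We verify Lemma 2.2. For $G\in\mathcal B_\eta$, write $D_G=\sum_lD_l$ with $D_l(t)=w_l\mathbb E_l[\phi_t/f_G]$. The bound $f_G\ge\pi_l\phi_{t_l}$ gives, with $u=t-t_l$,

$$D_l(t)\le\frac{w_l}{\pi_l}\,e^{u\cdot(\mu_l-t_l)}\,\mathbb E_le^{u\cdot(X-\mu_l)-|u|^2/2}\le\Psi(|t-t_l|).\tag{3.2}$$

Lemma 2.3 now gives (b).

If $|t-t_j|\le2$ and $l\ne j$, then (3.2) gives $D_l(t)\le\Psi(\Delta-3)\le e^{-15A/8}$. Decompose

$$\nu_j=\sum_{l\ne j}\frac{w_l}{\pi_j}r_jP_l-\frac{w_j}{\pi_j}(1-r_j)P_j.$$

For $|u|\le2$, the integral of $e^{u\cdot(x-t_j)}$ against the first term is

$$e^{|u|^2/2}\sum_{l\ne j}D_l(t_j+u)\le e^2e^{-7A/8}.$$

For the second term,

$$\mathbb E_j(1-r_j)=\frac1{w_j}\sum_{l\ne j}\pi_lD_j(t_l)\le e^{3A/2-15A/8}=e^{-3A/8}.$$

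This proves (c). By (3.1), $\mathbb E_je^{2u\cdot(X-t_j)}$ is bounded by an absolute constant for $|u|\le2$. Cauchy–Schwarz therefore bounds the contribution of the second term by $O(e^{-3A/16})$. Both contributions are $o(\eta)$, so (2.2) holds. □

*Proof of Theorem 1.1.* Rescale so that $\sigma=1$, and put $\varepsilon=1-\tau^2\ge\delta/2$. Condition (1.4) says that the means are $(4A/\varepsilon)^{1/2}$-separated. Sub-Gaussianity implies (3.1), and $k\le1/w\le e^{A-\delta}$. Apply Proposition 3.1. □

### 3.2 Empirical clusters in arbitrary dimension

We first recall a norm bound [HKZ12]. Let $Y$ be centered and $\tau$-sub-Gaussian. Integrating the defining inequality over a Gaussian vector $u$ gives

$$\mathbb Ee^{\lambda|Y|^2/(2\tau^2)}\le(1-\lambda)^{-d/2}\quad(0\le\lambda<1),\qquad\mathbb P\{|Y|^2>2\tau^2y\}\le e^{-I_d(y)}\quad(y\geq d/2).\tag{3.3}$$

Since $I_d(y)\ge(\sqrt y-\sqrt{d/2})^2$, it follows that

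$$\mathbb P\{|Y|>\tau(\sqrt d+\sqrt{2x})\}\le e^{-x}.\tag{3.4}$$

Because $I_d$ is convex and vanishes at $d/2$, the ratio $I_d(y)/y$ is increasing.

Let $n_j$ and $\bar X_j$ be the number and the mean of the observations drawn from $P_j$. Let $\widehat M_j(u)$ be the average of $e^{u\cdot(X_i-\bar X_j)}$ over these observations.

**Lemma 3.2.** *Suppose $\log(1/w)=o(\log n)$, and put $\bar\sigma^2=(1+\delta)\gamma_n\tau^2$. There is $c=c(\delta)>0$ such that, with probability tending to one, every $j$ satisfies $w_j/2\le n_j/n\le2w_j$, $|\bar X_j-\mu_j|\le3\bar\sigma n^{-1/4}$, and*

$$\log\widehat M_j(u)\le(\tau^2+n^{-1/8}\bar\sigma^2)\frac{|u|^2}2\qquad\text{if }\bar\sigma^2|u|^2\le\frac{\log n}{40},\tag{3.5}$$

$$\log\widehat M_j(u)\le(1-c)\bar\sigma^2\frac{|u|^2}2\qquad\text{for all }u.\tag{3.6}$$

*Proof.* Rescale so that $\bar\sigma=1$. Then $\tau^2\le1/(1+\delta)$ and $\tau^2d\le2\log n$. The bounds on $n_j$ follow from the binomial Chernoff bound. Condition on the labels and consider one cluster. It has size $m=n^{1-o(1)}$ and residuals $Y_i=X_i-\mu_j$. Each failure probability below is at most a fixed negative power of $n$, so we may take a union bound over the $n^{o(1)}$ clusters.

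*Small tilts.* Put

$$T_p=\frac1m\sum_iY_i^{\otimes p}-\mathbb EY^{\otimes p},\qquad\Xi^2=\sum_{p\ge1}\frac{\|T_p\|^2}{8^pp!},$$

with Hilbert–Schmidt norms. By (3.3),

$$\mathbb E\Xi^2\le\frac{\mathbb Ee^{|Y|^2/8}}m\le\frac{e^{\tau^2d/6}}m\le\frac{n^{1/3}}m.$$

We may therefore assume $\Xi\le n^{-1/4}$, which gives $|\bar Y|=\|T_1\|\le3n^{-1/4}$. For $|u|^2\le(\log n)/40$, Cauchy–Schwarz gives

$$\sum_{p\ge2}\frac{|u|^p\|T_p\|}{p!}\le8\,\Xi\,|u|^2e^{4|u|^2}\le8n^{-3/20}|u|^2.$$

Hence $m^{-1}\sum_ie^{u\cdot Y_i}\le1+a+B$, where

$$a=u\cdot\bar Y,\qquad B=e^{\tau^2|u|^2/2}-1+8n^{-3/20}|u|^2.$$

Since $e^{-a}(1+a)\le1$ and $e^{-a}\le1+n^{-1/5}$,

$$\widehat M_j(u)\le1+(1+n^{-1/5})B\le e^{\tau^2|u|^2/2}\Big(1+\frac{n^{-1/8}|u|^2}2\Big).$$

This proves (3.5), and also (3.6) in the same range.

*Large tilts.* Put $\theta=(1+\delta/2)/(1+\delta)$ and $\theta'=(1+\theta)/2$, so that $\tau^2\le\theta<\theta'<1$. We have $I_d((1+\delta/2)\gamma_n\log n)\ge(1+\delta/2)\log n$. By (3.3), we may assume $\max_i|Y_i|^2\le2\theta\log n$.

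The mean of a fixed set of $s$ residuals is $(\tau/\sqrt s)$-sub-Gaussian. Apply (3.4) with $x=s\log(em/s)+3\log n$, and take a union bound over all sets. We may then assume that every set of size $s>\log n$ has mean of norm at most $\tau\sqrt{2\log(em/s)}+4$. For such $s$ and any $u$, the $s$th largest value of $u\cdot Y_i$ is therefore at most

$$\tau|u|\sqrt{2\log(em/s)}+4|u|\le\frac{\theta'|u|^2}2+\frac\theta{\theta'}\log\frac{em}s+4|u|.$$

Each of the remaining values is at most

$$|u|\sqrt{2\theta\log n}\le\frac{\theta'|u|^2}2+\frac\theta{\theta'}\log n.$$

Summing gives

$$\frac1m\sum_ie^{u\cdot Y_i}\le e^{\theta'|u|^2/2}\Big\{\frac{n^{\theta/\theta'}\log n}m+\frac{e^{4|u|}}m\sum_{s=1}^m\Big(\frac{em}s\Big)^{\theta/\theta'}\Big\}\le C_\delta e^{4|u|+\theta'|u|^2/2}.$$

Centering costs at most a factor $e^{|u|}$. For $|u|^2\ge(\log n)/40$ and large $n$, we obtain (3.6) with $c=(1-\theta')/2$. □

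*Proof of Theorem 1.2, part 1.* Work on the event of Lemma 3.2, which does not depend on $\sigma$. Given an admissible $\sigma$, rescale so that $\sigma=1\ge\bar\sigma$. Put

$$\varepsilon'=1-\tau^2-n^{-1/8},\qquad\Delta'=\Big(\frac{4A}{1-\tau^2}\Big)^{1/2}-6n^{-1/4},\qquad A'=\frac{\varepsilon'\Delta'^2}4=A-o(1).$$

The empirical means are $\Delta'$-separated. The empirical clusters satisfy (3.1) with parameters $\varepsilon',\Delta'$. For $|u|^2\le(\log n)/40$ this follows from (3.5). For larger $u$ it follows from (3.6), because $\Delta'=o(\sqrt{\log n})$ gives $c|u|\ge\varepsilon'\Delta'$.

Also $k\le e^{A'-\delta/2}$ and $n_j/n\ge e^{-3A'/2}$. Proposition 3.1 applies to $\mathbb P_n$, uniformly in $\sigma$. The resulting accuracy is $e^{-A'/8}+3n^{-1/4}\le2e^{-A/8}$. □

## 4 Radial and Central Obstructions

This section shows that both conditions in Theorem 1.2 are necessary. One spherical cluster supplies the radial obstruction of [Rad26]. The other clusters point toward a common center and create a ghost.

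*Proof of Theorem 1.2, part 2.* Put $L=\log k$. Since $L=o(d)$, a random choice gives unit vectors $e_1,\dots,e_k$ with $\zeta=\max_{j\ne l}|e_j\cdot e_l|\to0$. Let $R^2=\Delta^2/\{2(1-\zeta)\}$ and $\mu_j=Re_j$. Take

$$P_j=\mathcal N(\mu_j,\tau^2e_je_j^\top)\quad(j<k),\qquad P_k=\mathcal N(\mu_k,\tau^2I_d).$$

Suppose that a $\sigma$-NPMLE $G$ is supported within distance $\eta R$ of the means, where $\eta\le1/100$ will be chosen small. We derive a contradiction on high-probability events that do not depend on $\sigma$. This suffices because $R\geq\Delta/\sqrt2$.

*Narrow kernels.* Suppose $\sigma^2\le(1-\delta)\gamma_n\tau^2$, and put $b=\gamma_n\log n$. The inequality $D_G(X_i)\le1$ implies $f_G(X_i)\ge\phi_0(0)/n$. Thus every observation is within $\sigma\sqrt{2\log n}\le\tau\sqrt{2(1-\delta)b}$ of the support. The support lies within $3R=o(\tau\sqrt b)$ of $\mu_k$. It therefore suffices to find an observation with

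$$|X_i-\mu_k|^2\ge2\tau^2y,\qquad y=(1-\delta/2)b.$$

Under $P_k$, the variable $|X-\mu_k|^2/(2\tau^2)$ has the $\mathrm{Gamma}(d/2,1)$ law. If $y\le d/2$, it exceeds $y$ with probability bounded away from zero.

Otherwise $b>d/(2-\delta)$, and (1.5) forces $d,b=O(\log n)$. The Gamma tail is at least the Gamma density. By Stirling's formula and monotonicity of $I_d(y)/y$, the density at $y$ is at least

$$\frac{e^{-I_d(y)}}{Cy}\ge n^{-1+\delta/2-o(1)}.$$

The cluster has $n^{1-o(1)}$ observations. In both cases the required one exists with probability tending to one.

From now on, assume $\sigma^2>(1-\delta)\gamma_n\tau^2$. Put $x=R^2/\sigma^2$ and $\varepsilon=1-\tau^2/\sigma^2$, which may be negative. The hypotheses give, for some constant $C_1\geq2$,

$$x\le C_1L,\qquad\varepsilon x\le(2-\delta)L.$$

We show that $D_G(0)>1$.

*Very wide kernels.* Suppose $x\le c_1L$, where $c_1\le1/2$ is a small constant. Let $t$ be a support point near $\mu_l$. By Lemma 3.2,

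$$t\cdot\bar X_j\le(\mathbf 1_{\{j=l\}}+2\eta)R^2,\qquad\log\widehat M_j(t/\sigma^2)\le\frac{2\gamma_n\tau^2}{R^2}x^2\le\frac x{10}.$$

Also $|t|^2/(2\sigma^2)\ge(1/2-\eta)x$. Hence

$$\int\frac{\phi_t}{\phi_0}\,d\mathbb P_n\le e^{-x/3}\Big\{1+\frac2k(e^x-1)\Big\}\le e^{-x/3+2x/\sqrt k}<1.$$

Integrating over $G$ gives $\int(f_G/\phi_0)\,d\mathbb P_n<1$. Jensen's inequality then gives $D_G(0)>1$.

*Intermediate kernels.* Suppose $c_1L\le x\le C_1L$, and put $\theta=\max\{\varepsilon,1/C_1\}$. Then

$$\frac{c_1}{C_1}L\le\theta x\le(2-\delta)L,\qquad\frac{(1-\theta)^2R^2}{\tau^2}=\frac{(1-\theta)^2x}{1-\varepsilon}\le(1-\theta)x.\tag{4.1}$$

For $j<k$, consider the segment $S_j=\{se_j:\theta R-\tau\le s\le\theta R\}$. By (4.1),

$$P_j(S_j)\ge\alpha:=\exp\{-(1-\theta)x/2-C\sqrt L\}=n^{-o(1)}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality within each cluster gives $\mathbb P_n(S_j)\ge\alpha/(4k)$, simultaneously in $j$ and $\theta$.

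Let $g_j$ be the mass of $G$ near $\mu_j$. On $S_j$,

$$\frac{f_G}{\phi_0}\le e^{-(1/2-3\eta)x}(1+g_je^{\theta x}).$$

The segments are disjoint and $\sum_jg_j\le1$. Convexity therefore gives

$$D_G(0)\ge\frac\alpha{4k}e^{(1/2-3\eta)x}\sum_{j<k}\frac1{1+g_je^{\theta x}}\ge\frac\alpha8\,\frac{e^{(1/2-3\eta)x}}{1+2e^{\theta x-L}}.$$

Consequently,

$$\log D_G(0)\ge\min\Big\{\frac{\theta x}2,\ L-\frac{\theta x}2\Big\}-3\eta C_1L-O(\sqrt L).$$

By (4.1), this is positive when $\eta$ is a sufficiently small constant. This contradicts Lemma 2.1. □

*Proof of Corollary 1.3.* The function $\Theta(\gamma)$ is the infimum of $4g^2/(g-1)$ over $g>\gamma$. It is nondecreasing, $\Theta(\gamma)/\gamma$ is nonincreasing, and $4\gamma\le\Theta(\gamma)\le16\gamma$.

The stated kernel thus satisfies $4\sigma^4/(\sigma^2-\tau^2)\le(1+\delta/2)\Theta(\gamma_n)\tau^2$. Part 1 of Theorem 1.2 applies with $\delta/2$ in place of $\delta$ and $A=\log k+1$. If instead $\Delta^2=(1-\delta)\Delta_c^2$, the same monotonicity shows that every $\sigma$ satisfies (1.6) with $\delta/2$ in place of $\delta$. □

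## 5 Spherical Clusters and Small Inflation

This section proves Theorem 1.4. As $\sigma\downarrow\tau$, the field $D_G$ flattens to the constant one. Every error must therefore carry a factor $\varepsilon$.

### 5.1 Recovery at every inflation factor

*Proof of part 1.* Take $\sigma=1$, so that $\tau^2=1-\varepsilon\in[1/2,1)$. We verify Lemma 2.2 with $\eta=\varepsilon e^{-A/8}$. Let $p_l=\phi^\tau_{\mu_l}$ and $q_l=w_lp_l/(\pi_l\phi_{t_l})$. The density of $P$ divided by $f_G$ is $\sum_lr_lq_l$, and

$$\log q_l(x)=-d\log\tau-\frac{\varepsilon|x-\mu_l|^2}{2\tau^2}+(\mu_l-t_l)\cdot(x-\mu_l)+\log\frac{w_l}{\pi_l}+\frac{|\mu_l-t_l|^2}2.\tag{5.1}$$

The measure $\nu_j$ has density $\phi_{t_j}\sum_{l\ne j}r_l(q_l-q_j)$. The inequality $|q_l-q_j|\le(q_l+q_j)|\log(q_l/q_j)|$ gives

$$d|\nu_j|\le\sum_{l\ne j}\Big(\frac{w_l}{\pi_j}r_jp_l+\frac{w_j}{\pi_j}r_lp_j\Big)\Big|\log\frac{q_l}{q_j}\Big|\,dx.\tag{5.2}$$

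Put $\Delta_{jl}=|\mu_j-\mu_l|$. By (5.1), $\log(q_l/q_j)$ is affine in $x$, with gradient $O(\varepsilon\Delta_{jl})$ and value $O(\varepsilon\Delta_{jl}^2)$ at $\mu_j$. All these constants are absolute.

Let $\beta=1/(2\tau^2)\le1$. Then $r_j\le(\pi_j\phi_{t_j}/\pi_l\phi_{t_l})^\beta$, and likewise with $j$ and $l$ exchanged. For $|u|\le2$, complete the square in

$$e^{u\cdot(x-t_j)}(\phi_{t_j}/\phi_{t_l})^\beta p_l\qquad\text{and}\qquad e^{u\cdot(x-t_j)}(\phi_{t_l}/\phi_{t_j})^\beta p_j.$$

Each equals $\exp\{-\Delta_{jl}^2/(8\tau^2)+O(\Delta_{jl})\}$ times a Gaussian density with covariance $\tau^2I_d$ and mean within $O(\Delta_{jl})$ of $\mu_j$. Under such a density, $|\log(q_l/q_j)|$ has mean $O(\varepsilon\Delta_{jl}^2)$. The accompanying weight factors are at most $2(1+\pi_l/\pi_j)$, and their sum over $l$ is $O(e^A)$. Since $\Delta_{jl}^2/(8\tau^2)\ge2A$, inequality (5.2) yields

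$$\sup_{|u|\le2}\int e^{u\cdot(x-t_j)}\,d|\nu_j|\le\varepsilon e^{-A/2}\le\frac\eta{16}.\tag{5.3}$$

This gives (a).

For (b), define $h_l$ by $\phi_tq_l=\phi^\tau_te^{2\varepsilon h_l}$. The measure $r_l(x)\phi_t^\tau(x)\,dx$ is a probability measure on pairs $(l,x)$, and $2\varepsilon\le1$. Jensen's inequality gives

$$D_G(t)=\sum_l\int r_l\phi_t^\tau e^{2\varepsilon h_l}\le\Big(\sum_l\int\phi_t^\tau e^{h_l}\Big)^{2\varepsilon}.$$

Put $v_l=(\mu_l-t_l)/(2\varepsilon)$, so that $|v_l|\le e^{-A/8}$. By (5.1),

$$\phi_t^\tau e^{h_l}\le\sqrt{\phi_t^\tau\phi^\tau_{\mu_l}}\,\exp\{v_l\cdot(x-\mu_l)+e^{-A/8}\},\qquad\sqrt{\phi_t^\tau\phi^\tau_{\mu_l}}=e^{-|t-\mu_l|^2/(8\tau^2)}\phi^\tau_{(t+\mu_l)/2}.$$

It follows that $\int\phi_t^\tau e^{h_l}\le\Psi(|t-t_l|)$, where $\Psi$ is defined with $1/(4\tau^2)\in[1/4,1/2]$ in place of $\varepsilon$. The corresponding squared separation in Lemma 2.3 is $16\tau^2A$. Hence

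$$D_G(t)\le(1-c)^{2\varepsilon}\le1-2c\varepsilon\qquad\text{if }\min_l|t-t_l|\ge1.\tag{5.4}$$

Finally, on the unit ball around $\mu_j$,

$$\frac{1-r_j}{r_j}\le2e^Ae^{2-(\Delta-2)^2/2}<1,$$

because $\Delta^2\geq8A$. This gives (c). □

### 5.2 Vanishing inflation

*Proof of part 2.* Keep the normalization and reference parameters of Section 5.1. We verify Lemma 2.2 for $\mathbb P_n$, whose field we denote by $D_{G,n}$. Constants may now depend on the fixed mixture. Condition (c) holds once each unit ball around a mean contains an observation.

Each derivative of fixed order of $\phi_t(x)/f_G(x)$ in $(t,\pi,t_1,\dots,t_k)$ is bounded by $e^{C(1+|t|)(1+|x|)}$, uniformly on a fixed parameter box containing $\mathcal B_\eta$. Its empirical mean therefore has variance at most $Ce^{C|t|^2}/n$. Apply the Sobolev inequality on products of this box with unit cubes in $t$, and then Markov's inequality. For a small constant $c_2>0$, with probability tending to one,

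$$\sup_{G\in\mathcal B_\eta}\ \sup_{|t|^2\le c_2\log n}\ \max_{|\alpha|\le2}|\partial_t^\alpha(D_{G,n}-D_G)(t)|\le n^{-1/4}.$$

By (1.7), $\varepsilon\log n\to\infty$. The margins in (5.3) and (5.4) thus give (a), and give (b) on this ball.

Now let $|t|^2\ge c_2\log n$. Consider cluster $l$, with $m\asymp n$ residuals $Y_i=X_i-\mu_l$, and put $u=t-t_l$. As in (3.2), its contribution to $D_{G,n}(t)$ is at most $Ce^{\varepsilon|u|}B(u)$, where

$$B(u)=\sum_ih_ie^{-|u-Y_i|^2/2},\qquad h_i=\frac{e^{|Y_i|^2/2}}m,\qquad\mathbb EB(u)=e^{-\varepsilon|u|^2/2}.$$

This is the bump field of [Rad26]. With $y_0=(\log m)/\tau^2$, integration against the Gamma density gives

$$m\,\mathbb E\min(h_1,1)^2\le Cm\,y_0^{d/2-1}e^{-y_0}\le Ce^{-s_n}.\tag{5.5}$$

Here we used $d\ge2$ and $2\tau^2-1\geq1/2$. In particular, all $h_i\le1$ with probability tending to one.

Write $e^{-|u-y|^2/2}=\langle\Phi(u),\Phi(y)\rangle$, where $\Phi$ takes unit values in a Hilbert space. Put $S=\sum_ih_i\mathbf 1_{\{h_i\le1\}}\Phi(Y_i)$. By (5.5), $\mathbb E\|S-\mathbb ES\|^2\le Ce^{-s_n}$. Hence, with probability tending to one,

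$$B(u)\le e^{-\varepsilon|u|^2/2}+e^{-s_n/4}\qquad\text{for all }u.$$

In the present range $|u|^2\ge(c_2/2)\log n$. Also $\varepsilon\sqrt{\log n}=o(s_n)$. Thus $e^{\varepsilon|u|}B(u)=o(1)$ uniformly for $|u|\le4\sqrt{\log n}$. For larger $u$, the bound $|Y_i|\le\sqrt{2\log n}$ gives $B(u)\le e^{-|u|^2/8}$, with the same conclusion. Summing over the $k$ clusters completes (b). □

### 5.3 The ghost of the regular simplex

*Proof of part 3.* Take $\tau=1$ and $L=\log k$. In the hyperplane $\mathbf 1^\perp\subset\mathbb R^k$, let the means be $v_j=R(e_j-\mathbf 1/k)$, where the $e_j$ are the standard basis and $2R^2=(16-\delta)L$. Put $V^2=|v_j|^2=R^2(1-1/k)$. Define $h\in(0,1/50)$ and $\beta_0$ by

$$\frac{\sqrt{2L}}R=\frac12+h,\qquad\beta_0=\frac12-h,$$

and fix $0<\eta<\min\{h,\delta/64\}$. Here $o(1)$ refers to $k\to\infty$.

Since $P$ has a positive density and Gaussian convolution is injective, there is at most one NPMLE. If $\sigma<1$, it is the true mixing measure convolved with $\mathcal N(0,(1-\sigma^2)I)$, which has no atoms.

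Let $\sigma>1$, and suppose that the NPMLE $G$ recovers the mixture. By uniqueness it is permutation invariant. Hence $G=k^{-1}\sum_j\delta_{sv_j}$ with $|s-1|\le2\eta$. Put

$$\beta=\frac s{\sigma^2},\qquad Z_\beta(x)=\frac1k\sum_je^{\beta v_j\cdot x}.$$

Then $f_G/\phi_0^\sigma=Z_\beta e^{-\beta sV^2/2}$. For any $Q$ with finite relative entropy $K(Q\|P)$, Jensen's inequality gives

$$\log D_G(0)\ge\frac{\beta sV^2}2-\mathbb E_Q\log Z_\beta-K(Q\|P).\tag{5.6}$$

We choose $Q$ to make this positive. Below, $\xi$ is a standard Gaussian vector.

*The case $\beta\le\beta_0$.* Take $Q=k^{-1}\sum_j\mathcal N((1-\beta)v_j,I)$, and put $z=\beta R^2$ and $y=(1-3\beta/2)z$. Convexity gives $K(Q\|P)\le\beta z/2$. Since $v_1\cdot v_j\le0$ for $j>1$,

$$Z_\beta((1-\beta)v_1+\xi)\le\frac{e^{\beta|v_1\cdot\xi|}}k\Big\{e^{(1-\beta)z}+\sum_{j>1}e^{\beta v_j\cdot\xi}\Big\}.$$

By symmetry and Jensen's inequality,

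$$\mathbb E_Q\log Z_\beta\le\frac zR+\frac{\beta z}2+\log\Big(1+\frac{e^y-1}k\Big).$$

The last term is at most $y/\sqrt k$ if $y\le L/2$, and at most $(y-L)_++\log2$ otherwise. In both cases it is at most $(y-L)_++o(1)z$. Thus (5.6) gives

$$\log D_G(0)\ge\min\Big\{\Big(\frac12-\beta\Big)z,\ L-\frac{(1-\beta)z}2\Big\}-\{\eta+o(1)\}z.$$

The first entry of the minimum is at least $hz$. The second is at least $L-R^2/8=\delta L/16\ge\delta z/64$. The right side is therefore positive.

*The case $\beta>\beta_0$.* Let $F(b)=\mathbb E_P\log Z_b$. The equations $\nabla D_G(sv_j)=0$ give $F'(\beta)=sV^2$. At $b=1$, the Gibbs weights of $Z_b$ are the true posterior probabilities, so $F'(1)=V^2$.

To bound $F''$, condition on $X=v_1+\xi$ and put $W_j=(v_j-v_1)\cdot X$. For $j>1$, this is $\mathcal N(-R^2,2R^2)$. If $b\ge\beta_0$, the total Gibbs weight $\omega$ of the indices $j>1$ is at most $\sum_{j>1}e^{\beta_0W_j}$. Hence

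$$\mathbb E\omega\le ke^{-\beta_0(1-\beta_0)R^2}\le k^{-1/2}.$$

By Cauchy–Schwarz,

$$0\le F''(b)\le\mathbb E\big[\omega\max_jW_j^2\big]=O(k^{-1/4}L^2)\le1.$$

It follows that $|s-1|\le|\beta-1|/V^2$. If $\beta\ge1$, this gives $s\le\beta$, contrary to $\sigma>1$. Therefore $\beta<1$, and $(1-\beta s)V^2\le(1-\beta)(R^2+1)$.

Take $Q=\mathcal N(0,I)$, and put $F_0(b)=\mathbb E\log Z_b(\xi)$. Then $K(Q\|P)=V^2/2-F_0(1)$. Moreover,

$$F_0(1)\ge\mathbb E\max_jv_j\cdot\xi-L=\{1-o(1)\}R\sqrt{2L}-L,\qquad F_0(\beta_0)\le\frac{\beta_0^2R^2}2.$$

Convexity of $F_0$ gives

$$\frac{F_0(1)-F_0(\beta)}{1-\beta}\ge\frac{F_0(1)-F_0(\beta_0)}{1-\beta_0}\ge\Big\{\frac{1/4+h-h^2}{1/2+h}-o(1)\Big\}R^2\ge\frac{1+h}2R^2.$$

Substitution in (5.6) yields $\log D_G(0)\ge(1-\beta)(hR^2-1)/2>0$. Both cases contradict Lemma 2.1.

For the sample statement, consider the compact family of measures $\sum_j\pi_j\delta_{t_j}$ with $\pi_j\ge0$ and $|t_j-v_j|\le\eta\Delta$. A population NPMLE in this family would be permutation invariant, and so would recover the mixture. Hence some fixed measure has population likelihood strictly above the maximum over the family. The uniform law of large numbers transfers this gap to $\mathbb P_n$. □

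## 6 From Ghost Atoms to Hidden Clusters

This section proves Theorem 1.5. We couple two representations of the same distribution and dominate the coupling by a Gaussian kernel. Positive definiteness of that kernel then forces the clusters to match.

### 6.1 Identifiability

Take $\tau=1$, and let the representations be $(w_j,P_j,\mu_j)$ and $(w'_l,P'_l,\mu'_l)$. Draw $X\sim P$, and then draw one label from each posterior, independently given $X$. Let $a_{jl}$ be the probability of the labels $(j,l)$. When $a_{jl}>0$, let $m_{jl}$ be the conditional mean of $X$.

The conditional law of $X$ is at most $(w_j/a_{jl})P_j$. Jensen's inequality gives $e^{u\cdot(m_{jl}-\mu_j)}\le(w_j/a_{jl})e^{|u|^2/2}$, and hence

$$|m_{jl}-\mu_j|^2\le2\log(w_j/a_{jl}).$$

The analogous bound holds for $\mu'_l$. Therefore $|\mu_j-\mu'_l|^2\le4\log(w_jw'_l/a_{jl}^2)$, which is to say

$$a_{jl}\le\sqrt{w_jw'_l}\,e^{-|\mu_j-\mu'_l|^2/8}.\tag{6.1}$$

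Put $c=1/(8+\delta/2)$, and define $\rho>0$ by $e^{-(1/8-c)\rho^2}=1/8$. If $C$ is large, then $\Delta>2\rho$ and $e^{-(\Delta-\rho)^2/8}\le w/2$. Match $j$ with $l$ when $|\mu_j-\mu'_l|\le\rho$. Each index has at most one partner. Let $U$ and $U'$ be the sets of unmatched indices, with total weights $W$ and $W'$. Put $a=\sum_{j\in U,\,l\in U'}a_{jl}$.

If $j\in U$ and $l\notin U'$, then $|\mu_j-\mu'_l|\ge\Delta-\rho$. Since $\sqrt{w_jw'_l}\le w_jw'_l/w$, inequality (6.1) gives $a_{jl}\le w_jw'_l/2$. Summing, and using the symmetric bound, we obtain

$$a\ge\tfrac12\max\{W,W'\}.$$

The kernel $e^{-c|x-y|^2}$ is positive definite. Its Gram matrix on either set of means has row sums at most $1+w^{-1}e^{-c\Delta^2}\le2$. The cross matrix $(e^{-c|\mu_j-\mu'_l|^2})_{j,l}$ therefore has operator norm at most two. By (6.1) and the choice of $\rho$,

$$a\le\frac18\sum_{j\in U,\,l\in U'}\sqrt{w_jw'_l}\,e^{-c|\mu_j-\mu'_l|^2}\le\frac14\sqrt{WW'}.$$

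The two bounds force $W=W'=0$. Every index is matched, which proves the first assertion.

### 6.2 A hidden cluster

We use the mean-field Potts inequality ([EW90]; see also [Rad26, Lemma 5.1]). For $q\ge3$, every probability vector $p$ on $q$ points satisfies

$$K(p\|\mathbf u_q)\ge\frac{q-1}{q-2}\log(q-1)\,|p-\mathbf u_q|^2\ge(\log q)\,|p-\mathbf u_q|^2,$$

where $\mathbf u_q$ is the uniform vector. By the Gibbs variational formula, the uniform law on the standard basis of $\mathbb R^q$ is $(2\log q)^{-1/2}$-sub-Gaussian. Its first coordinate is a $\mathrm{Bernoulli}(1/q)$ variable with the same bound.

Put $b=\tau\sqrt{2\log k}$, and define on $\mathbb R^k$

$$P=\frac1{k+1}\sum_{j=1}^k\delta_{2be_j}+\frac1{k(k+1)}\sum_{j=1}^k\delta_{be_j}.$$

Grouping the two points on each axis gives $k$ equal-weight clusters. Each is the law of $(2-B)be_j$ with $B\sim\mathrm{Bernoulli}(1/(k+1))$, so it is $\tau$-sub-Gaussian. Their squared separation is

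$$2b^2\Big(2-\frac1{k+1}\Big)^2=\{16-O(1/k)\}\tau^2\log k.$$

Alternatively, take the $k$ point masses at $2be_j$ together with the uniform law on the points $be_j$. These are $k+1$ equal-weight $\tau$-sub-Gaussian clusters. Their squared separation is $b^2(4-3/k)=(8-6/k)\tau^2\log k$. This completes the proof of Theorem 1.5. □

**Remark 6.1.** The same construction shows that Theorem 1.1 is sharp to additive order. Let $q=\lceil e^{-\delta/2}k\rceil$ and $b=\tau\sqrt{2\log q}$. Give equal weight to the laws of $(2-B)be_j$, $1\le j\le k$, with $B\sim\mathrm{Bernoulli}(1/q)$. For large $k$, condition (1.4) holds with $\sigma^2=2\tau^2$ and $A=\log k-\delta$.

Any $G$ satisfying the conclusion of the theorem has $f_G(be_j)/\phi_0(be_j)=\{1+o(1)\}/k$. These points have total mass $1/q$. Hence $D_G(0)\ge\{1-o(1)\}k/q>1$, and no such $G$ is an NPMLE.
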